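# Sharp Limits for Shrinkage Prediction under Power Priors and Strong Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much side-information on an unknown spiked covariance $\Sigma$ is needed to match the Bayes predictor in an $n$-dimensional hierarchical Gaussian model with prior covariance $\tau\Sigma^\beta$. There are at most $K$ spikes of unrestricted size, while $\tau$, $\beta\ne1$ and the noise level are fixed and known. Under quadratic loss we find the minimax relative regret, up to constants, for all $n\ge2$, all $K$ and any number $m$ of auxiliary vectors. It vanishes if and only if $m$ is of larger order than $K$ for $\beta<1$, than $K^{2-\beta}n^{\beta-1}$ for $1<\beta\le2$, and than $n^{\beta-1}$ for $\beta\ge2$. Thus, if $m\asymp n$ and $\beta\ge2$, one pervasive factor puts the Bayes risk out of reach. For $K=o(n)$ and bounded average variance, we obtain the minimax regret per coordinate up to $o(1)$, for every spectrum and every $m$. It is a multiple of an expected ridge leverage, and a projected James–Stein type rule attains it. When it stays positive, so does the minimax regret under generalized absolute and linex losses. For $2\le p<n$ orthonormal aggregates, $\beta>1$ and unrestricted spikes, the worst-case relative quadratic regret of the unshrunk predictor is within a factor $1+O(1/p)$ of minimax, however large $m$ is.

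**Keywords:** Shrinkage predictors, Minimax regret, Spiked covariance, Pervasive factors, Power priors, Van Trees inequality.

# 1 Introduction

A shrinkage rule for correlated measurements must decide which directions to shrink, and these directions usually have to be learned from data. Banerjee, Mukherjee, and Paul (2021), henceforth BMP, gave a framework for this problem. The covariance $\Sigma$ is spiked, the mean has prior covariance $\tau\Sigma^\beta$, and $m$ lagged vectors supply side-information on $\Sigma$. For fixed, detectable spikes and $m$ proportional to the dimension $n$, they estimate the quadratic forms in the Bayes predictor at rate $\sqrt{\log n/n}$. They also establish an oracle property of their rule, CASP, within a class of coordinate-wise rescaled linear rules. Three features of their applications lead one to ask how far such guarantees can go.

1. In asset pricing, a pervasive factor produces a spike of order $n$ (Fan, Liao, and Mincheva, 2013). The priors in use include $\beta=1$ (Pástor, 2000) and $\beta=2$ (Kozak, Nagel, and Santosh, 2020).

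2. Side-information can be scarce. The simulations in BMP include $n=200$, $m=15$ and ten spikes as large as 80.

3. The target is often a set of aggregates, on which a strong factor may load only slightly.

Strong spikes make principal components easier to estimate, so one might expect them to make prediction easier too. For $\beta>1$ the opposite happens. Heuristically, the direction of a spike $\ell$ is learned with squared error about $n/(n+m\ell)$, while the mean has squared size about $\tau\ell^\beta$ along it. The part of the mean that leaks into the directions being shrunk is therefore about $\tau\ell^\beta/(n+m\ell)$ per coordinate, which grows with $\ell$.

In this article we prove that no predictor avoids this leakage, and we compute its cost. With $K$ fixed, $m\asymp n$ and known hyper-parameters and noise level, the quadratic Bayes risk can be matched uniformly over spike sizes if and only if $\beta<2$. The prior of Kozak et al. (2020) lies exactly at the point of failure.

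Apart from BMP, the closest work concerns optimal spectral shrinkage and prediction with fixed spikes (Donoho, Gavish, and Johnstone, 2018; Dobriban, Leeb, and Singer, 2020). Sample eigenvectors under diverging spikes are described by Jung and Marron (2009) and Wang and Fan (2017), and Seong, Hong, and Jung (2026) improve them by shrinkage. Minimax rates for eigenspaces appear in Cai, Ma, and Wu (2013). Those bounds do not settle our problem, in which the target depends on the current observation and that observation can be more informative about an eigenvector than all the side-information. Our main lower bound builds on the information inequalities on the orthogonal group due to Wahl (2021, 2022). We allow a data-dependent target and a nonlinear, data-dependent test field, which yields the sharp constant.

Section 2 sets up the problem. Section 3 treats the dis-aggregative model and Section 4 treats aggregates. All proofs are in the Appendix.

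# 2 Predictive setup: Power priors and Side-information

## 2.1 Predictive Model

After centering at the known prior mean, the model of BMP is

$$\theta\sim N_n(0,\tau\Sigma^\beta),\qquad X\mid\theta\sim N_n(\theta,\Sigma),\qquad Y\mid\theta\sim N_n(\theta,m_0^{-1}\Sigma),\tag{1}$$

with $X$ and $Y$ conditionally independent. The side-information is an independent $n\times m$ matrix $W$ with i.i.d. $N_n(0,\Sigma)$ columns. A predictor $\hat q$ of $Y$ is any measurable function of $(X,W)$. We write $(\hat\ell_i,\hat{\mathbf p}_i)$ for the eigenpairs of $S=WW^T/m$, in decreasing order.

The parameters $\tau>0$, $\beta\ge0$ and $m_0>0$ are fixed and known. Positive constants $c,C$, and those implicit in $\asymp$, depend only on them.

## 2.2 Spiked Covariance structure

For $1\le K\le n$, let $\mathcal S_K$ consist of the matrices

$$\Sigma=I+\sum_{j=1}^K(\ell_j-1)\mathbf p_j\mathbf p_j^T,\qquad \ell_1\ge\dots\ge\ell_K\ge1,\tag{2}$$

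where $\mathbf p_1,\dots,\mathbf p_n$ is an orthonormal basis. We set $\ell_j=1$ for $j>K$ and $\boldsymbol\ell=(\ell_1,\dots,\ell_K)$. Any other known noise level $\ell_0$ reduces to (2) by rescaling, with $\tau$ replaced by $\tau\ell_0^{\beta-1}$.

## 2.3 Bayes Predictors and Regret

Define

$$J(x)=x+\tau x^\beta,\qquad J_0=1+\tau,\qquad h(x)=\tau x^\beta/J(x),\qquad \gamma=(\beta-1)_+ .$$

Marginally $X\sim N_n(0,J(\Sigma))$. If $\Sigma$ is known, $h(\Sigma)X$ minimizes the integrated risk $B(\hat q,\Sigma)=\mathbb E\|\hat q-Y\|^2$. The minimum is $B^*(\Sigma)=\operatorname{tr}\{\Sigma/m_0+\Sigma h(\Sigma)\}\asymp\operatorname{tr}\Sigma$, and the regret is

$$\operatorname{Reg}(\hat q,\Sigma)=B(\hat q,\Sigma)-B^*(\Sigma)=\mathbb E\|\hat q-h(\Sigma)X\|^2 .$$

The unshrunk predictor $X$ has regret $\operatorname{tr}\{\Sigma-\Sigma h(\Sigma)\}\le\operatorname{tr}\Sigma$. We study the minimax relative regret

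$$\mathcal E(n,m,K)=\inf_{\hat q}\sup_{\Sigma\in\mathcal S_K}\frac{\operatorname{Reg}(\hat q,\Sigma)}{B^*(\Sigma)} .$$

For given spikes, $\overline{\operatorname{Reg}}(\hat q,\boldsymbol\ell)$ denotes the regret averaged over a Haar distributed basis $(\mathbf p_1,\dots,\mathbf p_n)$. Our lower bounds on it allow $\hat q$ to depend on $\boldsymbol\ell$.

When $\beta=1$, $h$ is constant and $\mathcal E=0$. **We assume $\beta\ne1$ throughout.**

## 2.4 Discussion

The scope of the results is as follows.

- The lower bounds cover all predictors, including CASP with hyper-parameters tuned on $X$. They remain valid if $\tau$, $\beta$ or the noise level is unknown.
- They do not contradict BMP, whose spikes are fixed. They identify where an extension to growing spikes must stop.
- The upper bounds are for quadratic loss and use the noise level and a bound on $K$. For the asymmetric losses we prove only impossibility.

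# 3 Proposed Methodology and Minimax Properties

## 3.1 Side-information needed in dis-aggregative models

Our first result is non-asymptotic and needs no eigen-gap or detectability condition.

**Theorem 1A** (Minimax relative regret). *For all $n\ge2$, $m\ge1$ and $1\le K\le n$,*

$$\mathcal E(n,m,K)\asymp\min(1,r),\qquad r=\begin{cases}K/m,&0\le\beta<1,\\ K^{2-\beta}n^{\beta-1}/m,&1<\beta\le2,\\ n\,m^{-1/(\beta-1)},&\beta>2.\end{cases}$$

*The condition $r\to0$ remains necessary for vanishing minimax relative regret on the subclass $\operatorname{tr}\Sigma\le2n$.*

For fixed $K$ and $m\asymp n$, the three orders of $\mathcal E$ are $n^{-1}$, $n^{\beta-2}$ and $1$. For $\beta\ge2$ the rate does not involve $K$, so one spike is as hard as an arbitrary $\Sigma\succeq I$. For $\beta>2$ the rate is slower than $1/m$ even in dimension two.

The upper bound uses the following rule.

**Definition 1** (Truncated plug-in rule). *Let $\hat\Sigma=I+\sum_{i\le K}(\hat\ell_i-1)_+\hat{\mathbf p}_i\hat{\mathbf p}_i^T$ and $\hat q^{\mathsf{plug}}=h(\hat\Sigma)X$.*

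**Lemma 1.** *If $m\ge40K$, then for every $\Sigma\in\mathcal S_K$,*

$$\operatorname{Reg}(\hat q^{\mathsf{plug}},\Sigma)\le\frac Cm\sum_{j\le K}\big(n\ell_j^\gamma+K\ell_j\big).$$

This gives the rate for $\beta\le2$. For $\beta>2$ we switch to $X$ when the estimated total variance is large. The lower bound comes from the next inequality.

**Lemma 2** (Information inequality). *Let $N=n-K\ge1$ and $1\le s\le K$. Let $U$ be an $s\times(m+1)$ matrix, with columns indexed by $t=0,\dots,m$, of independent centered normal variables with variances*

$$\omega_{j0}=J(\ell_j)/J_0,\qquad\omega_{jt}=\ell_j\quad(t\ge1).$$

*Put $\bar U_{jt}=(1-\omega_{jt}^{-1})U_{jt}$, $y=\sqrt{J_0}\,U\mathbf e_0$ and $\Delta=\operatorname{diag}\{h(\ell_j)-h(1):j\le s\}$. Let $\phi=\phi(U)\in\mathbb R^s$ be continuously differentiable, with $\phi$ and its derivatives of polynomial growth, and set $(\operatorname{div}\phi)_t=\sum_j\partial\phi_j/\partial U_{jt}$. Then every predictor satisfies*

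$$\overline{\operatorname{Reg}}(\hat q,\boldsymbol\ell)\ge N\,\mathbb E\Big\{2y^T\Delta\phi-N\|\phi\|^2-\|\bar U^T\phi+\operatorname{div}\phi\|^2\Big\}.\tag{3}$$

## 3.2 Exact regret and improved efficiency by nonlinear shrinkage

We now work under a single asymptotic condition.

**B1 Asymptotic regime:** $n\to\infty$ and $K\le k$ for a known sequence $k=o(n)$. The sample size $m\ge1$ and the spikes may depend on $n$ in any way.

Let $P=[\mathbf p_1:\dots:\mathbf p_K]$. The factor scores $y=P^TX$ and $V=P^TW$ have a law that does not depend on $P$. Define

$$T=y^T(nI_K+VV^T)^{-1}y,\qquad\mathcal L_n=\mathbb E\,\frac{T}{J_0+T}.\tag{4}$$

The ratio in (4) is the ridge leverage, with penalty $n$, of the first column of $[y/\sqrt{J_0}:V]$. It measures how unusual the current factor score is among the lagged ones.

**Definition 2** (Projected shrinkage rule). *Let $\hat Q$ project onto the orthogonal complement of $\hat{\mathbf p}_1,\dots,\hat{\mathbf p}_{k\wedge m}$, and set*

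$$\hat q^{\mathsf{proj}}=X-\frac{n\,\hat QX}{\|\hat QX\|^2}\quad(\beta>1),\qquad\quad\hat q^{\mathsf{proj}}=\frac{\tau n\,\hat QX}{\|\hat QX\|^2}\quad(\beta<1).$$

For $\beta>1$ this is the classical James–Stein shrinkage toward a subspace (see Sclove, 1968), applied to an estimated subspace. It uses neither $\tau$, nor the value of $\beta$, nor the spike sizes.

**Theorem 2** (Exact regret). *Assume **B1**. Let $c_\beta=1$ for $\beta>1$ and $c_\beta=\tau^2$ for $\beta<1$. Then both $\inf_{\hat q}\overline{\operatorname{Reg}}(\hat q,\boldsymbol\ell)$ and $\operatorname{Reg}(\hat q^{\mathsf{proj}},\Sigma)$ equal*

$$\frac{c_\beta\,n}{1+\tau}\,\mathcal L_n+o(\operatorname{tr}\Sigma).\tag{5}$$

*The regret of $\hat q^{\mathsf{proj}}$ does not depend on the eigenvectors, so (5) is also the minimax regret over all $\Sigma$ with spikes $\boldsymbol\ell$.*

Suppose that $\beta>1$ and $\operatorname{tr}\Sigma=O(n)$. The unshrunk predictor then has regret $n/(1+\tau)+o(n)$, by (12) below. Hence $\mathcal L_n$ is asymptotically the fraction of the Bayes rule's gain that is lost through not knowing the eigenvectors. If also $K=o(m)$, Wishart concentration gives

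$$T=(1+o_P(1))\sum_{j\le K}\frac{J(\ell_j)}{n+m\ell_j}\,g_j^2,\qquad g_j\overset{i.i.d.}{\sim}N(0,1).$$

In particular, for one spike with $\ell_1\asymp m\asymp n$ and $\beta>2$, we have $\mathcal L_n\to1$ and the entire gain is lost.

Under quadratic loss, the coordinate-wise shrinkage rules of BMP are linear in $X$ unless their hyper-parameters are tuned on $X$. Linear rules pay a further price.

**Lemma 3** (Linear rules). *Let $K=1$, $N=n-1\ge1$ and $\bar T=J(\ell_1)/\{N+m(\ell_1-1)^2/\ell_1\}$. Every rule of the form $\hat q=\hat H(W)X$ satisfies*

$$\overline{\operatorname{Reg}}(\hat q,\ell_1)\ge N\{h(\ell_1)-h(1)\}^2J_0\,\frac{\bar T}{J_0+\bar T}.$$

For example, take $\beta=2$, $\tau=1$ and one spike with $\ell_1=m=n$. The best predictor loses the fraction $\mathbb E\{g_1^2/(2+g_1^2)\}\approx0.242$ of the gain in the limit. Every linear rule loses at least $1/3$.

The obstruction persists under the asymmetric losses of BMP.

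**Corollary 1** (Asymmetric losses). *Assume **B1**, $\operatorname{tr}\Sigma=O(n)$ and $\liminf\mathcal L_n>0$. Score every coordinate by the same fixed loss, either $b_0(Y_i-q_i)_++h_0(q_i-Y_i)_+$ with $b_0,h_0>0$, or $e^{a_0(q_i-Y_i)}-a_0(q_i-Y_i)-1$ with $a_0\ne0$. Then the excess risk per coordinate over the known-$\Sigma$ Bayes rule, minimax over all $\Sigma$ with spikes $\boldsymbol\ell$, has positive lower limit.*

# 4 Limits for aggregative predictions

Let $A$ be $p\times n$ with orthonormal rows, as for normalized totals over disjoint groups. We predict $AY$ under quadratic loss. Write $\check\Sigma_\beta=A\Sigma^\beta A^T$. The benchmark in BMP is the known-$\Sigma$ Bayes rule based on $AX$, whose risk is

$$B_A^*(\Sigma)=\operatorname{tr}\big\{\check\Sigma_1/m_0+(\check\Sigma_1^{-1}+\tau^{-1}\check\Sigma_\beta^{-1})^{-1}\big\}.$$

Allowing $\hat q$ to use all of $X$ and $W$, define

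$$\mathcal E_A=\inf_{\hat q}\sup_{\Sigma\in\mathcal S_K}\frac{\mathbb E\|\hat q-AY\|^2}{B_A^*(\Sigma)}-1 .$$

**Theorem 1B** (No sample size suffices). *Let $\beta>1$, $2\le p<n$ and $\chi=(1+\tau)(1+m_0^{-1})$. For every $m\ge1$ and $1\le K\le n$,*

$$\frac{p-1}{\chi p-p+1}\le\mathcal E_A\le\frac1{\chi-1}.$$

*The right side is the worst-case relative regret of the unshrunk predictor $AX$.*

The ratio of the two bounds is $1+O(1/p)$. In Theorem 1A a very large spike also inflates the Bayes risk, which limits the relative damage. Here a factor can be nearly invisible in the covariance of the aggregates and still dominate their mean. The proof uses one spike with $\ell_1^{\beta-1}\gg m+p$.

# A Proofs

## A.1 Preliminary bounds

Write $\sigma_i(\cdot)$ for the $i$th largest singular value and $\|\cdot\|$ for the operator norm. Let $G$ be an $a\times b$ standard Gaussian matrix with $a\le b$. We use two published bounds, valid for $t>0$.

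**(G1)** Each of the events $\{\|G\|>\sqrt b+\sqrt a+t\}$ and $\{\sigma_a(G)<\sqrt b-\sqrt a-t\}$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence $\mathbb E\|GG^T/b-I\|^4\le C(a/b)^2$.

**(G2)** $\mathbb P\{\sigma_a(G)\le t(b-a+1)/(e\sqrt b)\}\le t^{b-a+1}$ (Halko, Martinsson, and Tropp, 2011, Proposition A.3; for $a=1$ use the chi-square Chernoff bound). Hence $\mathbb E\{\sqrt b/\sigma_a(G)\}^{12}\le C$ if $b\ge40a$.

The matrix $Z=\Sigma^{-1/2}W$ is standard Gaussian. Since $W^TW\succeq Z^TZ$ and $W-Z$ has rank at most $K$,

$$\sigma_K(W)\ge\sigma_K(Z),\qquad\sigma_{K+1}(W)\le\|Z\|.\tag{6}$$

Next, $h'(x)=(\beta-1)h(x)\{1-h(x)\}/x$. So $h$ is strictly monotone, and $|h'(x)|\le Cx^{-1-|\beta-1|}$ for $x\ge1$. Integration gives, for $x,z\ge1$,

$$|h(x)-h(z)|\le C\,\frac{|x-z|}{x\vee z}\,(x\wedge z)^{-|\beta-1|}.$$

Using $J(z)\asymp z^{1+\gamma}$ and treating $x\le z$ and $x\ge z$ separately, we obtain

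$$\{h(x)-h(z)\}^2J(z)\le C(x-z)^2\min\big\{z^{\gamma-1},\;z^{(\gamma-1)_+}/x\big\}.\tag{7}$$

With $h_\infty=\lim_{x\to\infty}h(x)=\mathbf 1\{\beta>1\}$, we also have

$$\{h_\infty-h(z)\}^2J(z)\le Cz^{1-|\beta-1|}.\tag{8}$$

## A.2 Proof of Lemma 1

Let $\mathcal I=\{i\le K:\hat\ell_i>1\}$. Put $x_i=\hat\ell_i$ for $i\in\mathcal I$ and $x_i=1$ otherwise. The regret is the expectation of

$$\sum_{i,j\le n}\{h(x_i)-h(\ell_j)\}^2J(\ell_j)\,(\hat{\mathbf p}_i^T\mathbf p_j)^2.\tag{9}$$

Let $Q$ project onto the span of $\{\hat{\mathbf p}_i:i\notin\mathcal I\}$. Let $\Gamma$ have rows $\hat\ell_i^{-1/2}\hat{\mathbf p}_i^T\Sigma^{1/2}$, $i\in\mathcal I$. Set $F=P^TZ$ and $\Xi=ZZ^T/m-I$.

Since $W-Z=(\Sigma^{1/2}-I)PF$ and $\sigma_K(F)\le\|Z\|$, every vector $u$ satisfies

$$\sigma_K(F)\,\|\Sigma^{1/2}u\|\le\|W^Tu\|+2\|Z\|\,\|u\|.$$

By (6), $\|W^Tu\|\ge\sigma_K(Z)\|u\|$ when $Qu=0$, and $\|W^Tu\|\le(\|Z\|\vee\sqrt m)\|u\|$ when $Qu=u$. Therefore

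$$\|\Gamma\|^2\le\kappa,\qquad\|Q\Sigma^{1/2}\|^2\le\kappa\Big(1+\frac nm\Big),\qquad\kappa=\frac{9m\|Z\|^2}{\sigma_K(F)^2\min\{\sigma_K(Z)^2,\,m+n\}}.$$

Either $Z$ or $Z^T$ has a $K\times(m\vee n)$ submatrix. So (G1), (G2) and Hölder's inequality give $\mathbb E\kappa^2\le C$.

We use the standard identity

$$(\hat\ell_i-\ell_j)\,\hat{\mathbf p}_i^T\mathbf p_j=\hat{\mathbf p}_i^T(S-\Sigma)\mathbf p_j=\sqrt{\ell_j}\;\hat{\mathbf p}_i^T\Sigma^{1/2}\Xi\mathbf p_j.\tag{10}$$

Terms of (9) with $i\notin\mathcal I$ and $j>K$ vanish. Three groups remain.

*Terms with $i\in\mathcal I$, $j\le K$.* In (10), write $\Sigma^{1/2}\Xi\mathbf p_j=(I-PP^T)\Xi\mathbf p_j+\Sigma^{1/2}PP^T\Xi\mathbf p_j$. Apply the first bound in (7) to the first piece and the second bound to the second. The sum over $i$ is at most

$$C\big\{\ell_j^\gamma\|\Xi\mathbf p_j\|^2+\ell_j^{\gamma\vee1}\kappa\|P^T\Xi P\|^2\big\}.$$

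Here $\mathbb E\|\Xi\mathbf p_j\|^2=(n+1)/m$, and $\mathbb E(\kappa\|P^T\Xi P\|^2)\le CK/m$ by (G1). The expectation is thus at most $C(n\ell_j^\gamma+K\ell_j)/m$.

*Terms with $i\in\mathcal I$, $j>K$.* Their sum is at most $CK$, which suffices if $m\le n$. By (7) and (10) it is also at most $C\|\Gamma\Xi\|_F^2\le CK\kappa\|\Xi\|^2$. For $m>n$ this has expectation at most $CKn/m$.

*Terms with $i\notin\mathcal I$, $j\le K$.* By (7), the sum over $i$ is at most $C\ell_j^{\gamma-1}(\ell_j-1)^2\|Q\mathbf p_j\|^2$. If $m\le n$, use $\ell_j\|Q\mathbf p_j\|^2\le\|Q\Sigma^{1/2}\|^2\le2\kappa n/m$. If $m>n$, use

$$(\ell_j-1)Q\mathbf p_j=Q(S-I)\mathbf p_j-\sqrt{\ell_j}\,Q\Sigma^{1/2}\Xi\mathbf p_j.$$

The inequalities $(1-\|\Xi\|)\Sigma\preceq S\preceq(1+\|\Xi\|)\Sigma$ imply $|\hat\ell_i-1|\le\|\Xi\|$ for $i\notin\mathcal I$. Hence $(\ell_j-1)^2\|Q\mathbf p_j\|^2\le C\kappa\ell_j\|\Xi\|^2$. In both cases the expected sum over $i$ is at most $Cn\ell_j^\gamma/m$.

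Adding the three groups proves the lemma. ∎

## A.3 Proof of Lemma 2

We may assume that the averaged regret is finite. Let $O=[\mathbf p_1:\dots:\mathbf p_n]$ be Haar distributed, $D=[X/\sqrt{J_0}:W]$ and $u_a=D^T\mathbf p_a$. Extend the definition of $\omega_{at}$ to all $a\le n$. Given $O$, the density of $D$ is

$$f\propto\exp\Big(-\tfrac12\sum_{a,t}u_{at}^2/\omega_{at}\Big),$$

with a normalizing constant free of $O$. We identify $u_1,\dots,u_s$ with the rows of $U$, and write $\bar u_j$ for the rows of $\bar U$. The vectors $u_i$, $i>K$, are standard normal and independent of $U$. Put $\varepsilon_a=\mathbf p_a^T\hat q-h(\ell_a)\mathbf p_a^TX$, so that $\overline{\operatorname{Reg}}=\mathbb E\|\varepsilon\|^2$.

Fix $j\le s$ and $i>K$. Rotate $(\mathbf p_i,\mathbf p_j)$ in their plane, holding the data fixed. Denote the derivative by $\partial$, so that $\partial\mathbf p_i=\mathbf p_j$ and $\partial\mathbf p_j=-\mathbf p_i$. Then

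$$\partial\varepsilon_i=\varepsilon_j+\Delta_{jj}y_j,\qquad\partial\phi_j=-u_i^T\nabla_{u_j}\phi_j,\qquad\partial\log f=-u_i^T\bar u_j.$$

Invariance of Haar measure gives $\int\partial(\varepsilon_i\phi_jf)\,dO=0$ for each value of the data. No smoothness of $\hat q$ is needed, since $\hat q$ is not differentiated. All resulting terms are integrable over the data by Cauchy–Schwarz, so

$$\mathbb E\{(\varepsilon_j+\Delta_{jj}y_j)\phi_j\}=\mathbb E\{\varepsilon_i\,u_i^T(\phi_j\bar u_j+\nabla_{u_j}\phi_j)\}.$$

Let $\psi=\bar U^T\phi+\operatorname{div}\phi$. Define $\xi\in\mathbb R^n$ by $\xi_j=-N\phi_j$ for $j\le s$, by $\xi_i=u_i^T\psi$ for $i>K$, and by zero otherwise. Summing the last display over $i$ and $j$ gives $\mathbb E\,\varepsilon^T\xi=N\,\mathbb E\,y^T\Delta\phi$. Independence gives $\mathbb E\|\xi\|^2=N^2\mathbb E\|\phi\|^2+N\,\mathbb E\|\psi\|^2$. Now (3) follows from $\|\varepsilon\|^2\ge2\varepsilon^T\xi-\|\xi\|^2$. ∎

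## A.4 Proof of Theorem 1A

**Lower bound.** Take $K'\le K\wedge(n/2)$ equal spikes $\ell\ge n/K'$, and write $J=J(\ell)$. Apply Lemma 2 with $K'$ in place of $K$, with $s=K'$ and with $\phi=\eta y$ for a scalar $\eta$.

We have $\mathbb E\|y\|^2=K'J$, and $\mathbb E\psi_t^2\le\eta^2\ell K'J$ for $t\ge1$. Also

$$\psi_0=\eta\big\{(1-J_0/J)\|y\|^2/\sqrt{J_0}+K'\sqrt{J_0}\big\},\qquad\mathbb E\psi_0^2\le8\eta^2(K'J)^2.$$

Optimizing over $\eta$ yields

$$\overline{\operatorname{Reg}}\ge\frac{N\{h(\ell)-h(1)\}^2K'J}{N+m\ell+8K'J}\ge c\,n\min\Big(1,\frac{K'\ell^\gamma}m\Big).\tag{11}$$

The last step uses $N\ge n/2$, $\ell\ge2$, $K'\ell\ge n$ and $J\asymp\ell^{1+\gamma}$. Note that $\operatorname{tr}\Sigma\le2K'\ell$.

For $\gamma\le1$, choose $K'=K\wedge\lfloor n/2\rfloor\ge K/3$ and $\ell=n/K'$. This gives $\mathcal E\ge c\min(1,K^{1-\gamma}n^\gamma/m)$, with $\operatorname{tr}\Sigma\le2n$.

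For $\gamma>1$, choose $K'=1$ and $\ell=n\vee m^{1/\gamma}$. This gives $\mathcal E\ge cn/\ell=c\min(1,r)$. The choice $\ell=n$ instead gives the bound $c\min(1,r^\gamma)$ with $\operatorname{tr}\Sigma\le2n$, which proves the last assertion of the theorem.

**Upper bound.** The predictor $X$ shows that $\mathcal E\le C$. If $m/K$ is bounded, then $r\ge c$. We may therefore assume that $m/K$ exceeds a large constant. Write $t=\operatorname{tr}\Sigma\ge n$.

For $\gamma\le1$, concavity gives $\sum_{j\le K}\ell_j^\gamma\le K^{1-\gamma}t^\gamma$. By Lemma 1, $\operatorname{Reg}/t\le C(K^{1-\gamma}n^\gamma+K)/m\le Cr$.

For $\gamma>1$, set aside $\nu=\lceil2\gamma\rceil$ columns of $W$, and let $\hat t$ be the sum of their squared norms. Put $M=m^{1/\gamma}$. If $\hat t\le M$, use $\hat q^{\mathsf{plug}}$ computed from the other columns. Otherwise use $X$.

By Lemma 1 the first rule has regret at most $Cn(t/M)^\gamma$. The second has regret $\sum_{a\le n}\ell_a/(1+\tau\ell_a^\gamma)\le n/\tau$. The ratio $\hat t/t$ is a convex combination of $\chi^2_\nu$ variables, so Jensen's inequality gives $\mathbb E(t/\hat t)^{\gamma-1}\le C$. By Markov's inequality,

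$$\mathbb P(\hat t\le M)\le C(M/t)^{\gamma-1},\qquad\mathbb P(\hat t>M)\le\nu t/M.$$

Since $\hat t$ is independent of the remaining data, the combined rule has regret at most $Cnt/M=Crt$. ∎

## A.5 Proof of Theorem 2

By passing to subsequences, it suffices to treat *Case I*, $m/n\to0$, and *Case II*, $\liminf m/n>0$.

**Step 1: Reduction to strong spikes.** Choose $L=L_n\to\infty$ with $KJ(L)=o(n)$. Let $b=(I-PP^T)X$ and $d=h_\infty-h(1)$, so that $d^2J_0=c_\beta/J_0$. By (8),

$$h(\Sigma)X=h_\infty X-d\,b+\zeta,\qquad\mathbb E\|\zeta\|^2\le C\big(KL+L^{-|\beta-1|}\operatorname{tr}\Sigma\big)=o(\operatorname{tr}\Sigma),\tag{12}$$

where $\zeta=\sum_{j\le K}\{h(\ell_j)-h_\infty\}y_j\mathbf p_j$.

Let $s$ be the number of spikes exceeding $L$, and call the other $K-s$ spikes weak. Define $P_s,y_s,V_s,T_s$ using only the first $s$ spikes, with $T_s=0$ if $s=0$. We have

$$nT=\min_{z\in\mathbb R^m}\{\|y-Vz\|^2+n\|z\|^2\},$$

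and likewise for $T_s$. Thus $T\ge T_s$. Inserting the minimizer for $T_s$, whose squared norm is at most $T_s$, gives

$$\mathbb E(T-T_s\mid y_s,V_s)\le KJ(L)(1+T_s)/n.$$

The function $x/(J_0+x)$ is increasing and concave, with derivative at most $1/(1+x)$. Hence $\lambda=T_s/(J_0+T_s)$ satisfies

$$\mathbb E\lambda=\mathcal L_n+o(1).\tag{13}$$

Below, $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_s)$, and $F_s=\Lambda^{-1/2}V_s$ is standard Gaussian.

**Step 2: Lower bound.** If $s=0$, then $\mathcal L_n=o(1)$ and there is nothing to prove. Otherwise apply Lemma 2 with

$$U=[y_s/\sqrt{J_0}:V_s],\qquad\mathcal B=nI+UU^T,\qquad v=\mathcal B^{-1}U\mathbf e_0,\qquad\phi=d\sqrt{J_0}\,v.$$

The Sherman–Morrison formula gives

$$\mathbf e_0^TU^Tv=n\|v\|^2+\|U^Tv\|^2=\lambda\le1.\tag{14}$$

In particular $\|v\|\le n^{-1/2}$, and therefore

$$\mathbb E\,y_s^T\Delta\phi=d^2J_0\,\mathbb E\lambda+O\big(\{\mathbb E\|\zeta\|^2/n\}^{1/2}\big).$$

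We next show that $\bar U^Tv+\operatorname{div}v-U^Tv\to0$ in $L^2$. Differentiation gives

$$\operatorname{div}v=\operatorname{tr}(\mathcal B^{-1})(\mathbf e_0-U^Tv)-U^T\mathcal B^{-1}v.$$

Since $\|\mathbf e_0-U^Tv\|\le1$ and $\|U^T\mathcal B^{-1}\|\le n^{-1/2}$, its norm is at most $(K+1)/n$.

Coordinate $0$ of $(U-\bar U)^Tv$ has second moment at most $n^{-1}\sum_{j\le s}\omega_{j0}^{-1}\le K/n$. The remaining coordinates form the vector $F_s^T\Lambda^{-1/2}v$. In Case I its norm is at most $\|F_s\|/\sqrt n$. In Case II we have $s=o(m)$, and $\|V_s^Tv\|\le1$ gives

$$\|F_s^T\Lambda^{-1/2}v\|\le\frac{\|F_s\|\,\|\Lambda^{1/2}v\|}L\le\frac{\|F_s\|}{L\,\sigma_s(F_s)}.$$

In each case the bound tends to zero in $L^2$, by (G1) and (G2).

Using (14) and $N\le n$, the two subtracted terms in (3) have total expectation at most $d^2J_0\,\mathbb E\lambda+o(1)$. With (12) and (13), this gives

$$\inf_{\hat q}\overline{\operatorname{Reg}}(\hat q,\boldsymbol\ell)\ge n\,d^2J_0\,\mathcal L_n-o(\operatorname{tr}\Sigma).$$

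**Step 3: The part of the factors left after projection.** Let $\mathcal A=nI+V_sV_s^T$. We claim that

$$\|\hat QP_s\mathcal A^{1/2}\|\le\sqrt n\,(1+o_P(1)).\tag{15}$$

This is vacuous if $s=0$. Otherwise put $W_\perp=(I-P_sP_s^T)W$ and $R=nP_s-W_\perp V_s^T$. Then $P_s\mathcal A=R+WW^TP_s$, so

$$\hat QP_s\mathcal A^{1/2}=\hat QR\mathcal A^{-1/2}+\hat QWW^TP_s\mathcal A^{-1/2}.\tag{16}$$

The matrix $W_\perp$ is independent of $V_s$, whose row space has dimension at most $K$. Restrict $W_\perp$ to that space and express it in the eigenbasis of $\Sigma$. By (G1), its last $n-K$ rows have norm at most $\sqrt n+O_P(\sqrt K)$. Its weak-spike rows have norm $O_P(\sqrt{KL})=o_P(\sqrt n)$. Consequently

$$R^TR=n^2I+V_sW_\perp^TW_\perp V_s^T\preceq n(1+o_P(1))\mathcal A,$$

and the first term on the right of (16) has norm at most $\sqrt n(1+o_P(1))$.

For the second term, note that $\hat Q$ commutes with $WW^T$ and that $\|\hat QW\|\le\|Z\|$ by (6). In Case II its norm is at most

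$$\|Z\|^2\,\|\mathcal A^{-1}\|\,\|\hat QP_s\mathcal A^{1/2}\|.$$

Here $\|Z\|^2\|\mathcal A^{-1}\|\le\|Z\|^2/\{L\sigma_s(F_s)^2\}=o_P(1)$, so the term can be absorbed into the left side.

In Case I, write $\hat QW=W\Pi$, where $\Pi$ projects onto the right singular vectors of $W$ beyond the $k$th. Let $Z_0=[\mathbf p_{K+1}:\dots:\mathbf p_n]^TW$, which is standard Gaussian. For a unit vector $z$ in the range of $\Pi$,

$$\|V_sz\|^2\le\|Wz\|^2-\|Z_0z\|^2\le\|Z\|^2-\sigma_m(Z_0)^2=o_P(n)$$

by (G1). The second term in (16) therefore has norm at most $\|Z\|\,\|V_s\Pi\|/\sqrt n=o_P(\sqrt n)$. This proves (15).

**Step 4: Upper bound.** Let $w=\hat Q(X-b)$ and $\alpha=\|w\|^2/n$. By (15), $\|\hat QP_sy_s\|^2\le n(1+o_P(1))T_s$. The weak-spike part of $X$ has squared norm $o_P(n)$. Hence

$$\alpha/(J_0+\alpha)\le\lambda+o_P(1).$$

The vector $b\sim N(0,J_0(I-PP^T))$ is independent of $(W,w)$. Thus $\|b\|^2=nJ_0+o_P(n)$, $\|b-\hat Qb\|^2=O_P(k)$ and $b^Tw=O_P(\|w\|)$. Since $\hat QX=\hat Qb+w$,

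$$\|\hat QX\|^2=n(J_0+\alpha)(1+o_P(1)),\qquad b^T\hat QX=nJ_0+n(1+\alpha)\,o_P(1).$$

For $\hat b=nJ_0\hat QX/\|\hat QX\|^2$, expanding the square gives

$$\|\hat b-b\|^2/n=J_0\,\alpha/(J_0+\alpha)+o_P(1).$$

Given $W$, $\|\hat QX\|^2$ is stochastically at least $J_0\chi^2_{n-k}$. The left side is therefore bounded in $L^2$ for large $n$. Taking expectations and using (13), we get $\mathbb E\|\hat b-b\|^2\le nJ_0(\mathcal L_n+o(1))$.

Finally, $\hat q^{\mathsf{proj}}=h_\infty X-d\,\hat b$. By (12) and the triangle inequality in $L^2$, its regret is at most (5). The rule is orthogonally equivariant, so its regret equals its Haar average. Step 2 supplies the reverse inequality. ∎

## A.6 Proofs of Lemma 3 and Corollary 1

**Lemma 3.** Let $M_{ab}=\mathbf p_a^T\{\hat H-h(\Sigma)\}\mathbf p_b$. Then $\overline{\operatorname{Reg}}=\mathbb E\sum_{a,b}J(\ell_b)M_{ab}^2$, which we may assume finite. Write $\Delta=h(\ell_1)-h(1)$.

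Apply the rotation of Section A.3 with $j=1$, now to the density of $W$ alone. We have $\partial M_{i1}=M_{11}-M_{ii}+\Delta$. The derivative of the log density is $-\rho_i$, where

$$\rho_i=(1-\ell_1^{-1})\,\mathbf p_i^TWW^T\mathbf p_1,\qquad\mathbb E\rho_i^2=m(\ell_1-1)^2/\ell_1.$$

Hence $\Delta=\mathbb E(M_{ii}-M_{11}+\rho_iM_{i1})$. Sum over $i\ge2$ and apply Cauchy–Schwarz:

$$N^2\Delta^2\le\overline{\operatorname{Reg}}\cdot\Big\{\frac N{J_0}+\frac{N^2+N\,\mathbb E\rho_2^2}{J(\ell_1)}\Big\}=\overline{\operatorname{Reg}}\cdot N\Big(\frac1{J_0}+\frac1{\bar T}\Big).$$

This is the stated bound. ∎

**Corollary 1.** Given $(X,W,\Sigma)$, $Y_i$ is normal with mean $(h(\Sigma)X)_i$ and variance $v_i\in[m_0^{-1},(1+m_0^{-1})\Sigma_{ii}]$. For either loss, the Bayes rule $q_i^*$ is this mean plus a function of $v_i$. The conditional excess loss is a continuous function of $(\hat q_i-q_i^*,v_i)$. It is convex in the first argument and positive unless that argument is zero.

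Suppose that the worst-case excess risk per coordinate of some $\hat q$ tends to zero along a subsequence. Draw the eigenbasis from Haar measure and the index $i$ uniformly. Since $\operatorname{tr}\Sigma=O(n)$, $v_i$ is tight. It follows that $\hat q_i-q_i^*\to0$ in probability.

Changing $X$ to $-X$ preserves the joint law of $(X,W,\Sigma)$. Therefore $\tilde q=\{\hat q(X,W)-\hat q(-X,W)\}/2$ satisfies $\tilde q_i-(h(\Sigma)X)_i\to0$ in probability. By (12), $\tilde b=(h_\infty X-\tilde q)/d$ satisfies $\tilde b_i-b_i\to0$ in probability.

Given $\Sigma$, $b_i$ is centered normal with variance at most $J_0$. For any $\epsilon>0$, clipping the coordinates of $\tilde b$ at a large enough constant thus gives an estimator $\check b$ with $\limsup\mathbb E\|\check b-b\|^2/n\le\epsilon$. By (12), the predictor $h_\infty X-d\,\check b$ has averaged quadratic regret at most $(d^2\epsilon+o(1))n$. For small $\epsilon$ this contradicts Theorem 2. ∎

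## A.7 Proof of Theorem 1B

**Upper bound.** Since $\Sigma\succeq I$ and $\beta>1$, we have $\check\Sigma_\beta\succeq\check\Sigma_1$. Hence $B_A^*\ge(1+m_0^{-1}-J_0^{-1})\operatorname{tr}\check\Sigma_1$, with equality at $\Sigma=I$. The risk of $AX$ is $(1+m_0^{-1})\operatorname{tr}\check\Sigma_1$, so its worst-case relative regret is $1/(\chi-1)$.

**Lower bound.** Rotate so that $A=[I_p:0]$. Fix $\delta\in(0,1)$ and take one spike $\ell$ in the direction

$$\mathbf p_1=\big(u^T,\sqrt{1-\|u\|^2},0,\dots,0\big)^T.$$

The $p$ coordinates of $u$ are independent with density $\epsilon^{-1}\cos^2\{\pi x/(2\epsilon)\}$ on $[-\epsilon,\epsilon]$, where $\epsilon^2=\delta/(p\ell)$. This density has Fisher information $\pi^2/\epsilon^2$.

Both $\check\Sigma_1$ and $\check\Sigma_\beta$ act as the identity on $u^\perp$, and the remaining eigenvalue of $\check\Sigma_1$ is at most $1+\delta$. Thus, for every $u$,

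$$B_A^*\le(p+\delta)(1+m_0^{-1})-(p-1)/J_0.\tag{17}$$

Represent the model as

$$\theta=\sqrt\tau\,g+a\,\mathbf p_1,\qquad X=\theta+a'\mathbf p_1+g',\qquad W=\mathbf p_1z^T+G.$$

Here $g,g',G$ are standard Gaussian, $a\sim N(0,\tau(\ell^\beta-1))$, $a'\sim N(0,\ell-1)$ and $z\sim N_m(0,(\ell-1)I)$, all independent.

Fix $i\le p$, and condition on $g,a,a',z$ and the coordinates of $u$ other than $u_i$. Since $\|\partial\mathbf p_1/\partial u_i\|^2\le(1-\delta/\ell)^{-1}$, the Fisher information in $(X,W)$ for $u_i$ is at most $\{(a+a')^2+\|z\|^2\}/(1-\delta/\ell)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error for $u_i$ below by the reciprocal of the sum of the average model information and the prior information. As $\theta_i=\sqrt\tau g_i+au_i$, it gives

$$\mathbb E(\hat q_i-\theta_i)^2\ge\mathbb E\,\frac{a^2}{\{(a+a')^2+\|z\|^2\}/(1-\delta/\ell)+\pi^2p\ell/\delta}.$$

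When $\ell^{\beta-1}/(m+p)\to\infty$, the ratio tends to one in probability. By Fatou's lemma, the risk averaged over $u$ is then at least $p(1-o(1))+p/m_0$, uniformly in $\hat q$. Divide by (17), let $\ell\to\infty$, and then let $\delta\to0$. We obtain $1+\mathcal E_A\ge\chi p/(\chi p-p+1)$. ∎
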